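# ON THE OPTIMALITY OF SAMPLED SOLUTIONS OF TWO-STAGE LINEAR PROGRAMS UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The problem treated here is the following. A $d$-dimensional vector $x$ is chosen from a given polyhedron $X$ in the nonnegative orthant. The data $\xi=(A,B,b,f)$ are then drawn from a distribution $P$, and a second vector $y$ is chosen to satisfy

$$Ax+By=b,\qquad y\geqq 0. \tag{1}$$

The cost of $x$ is

$$C(\xi,x)=c'x+\min_y f'y, \tag{2}$$

taken to be $+\infty$ when (1) has no solution. We call $x$ *optimal under* a distribution $Q$ if it minimizes $E_QC(\xi,x)$ over $X$ and the minimum is finite. We assume throughout that, for some function $\ell\geqq 0$ and some $x_0\in X$,

$$C(\xi,x)\geqq-\ell(\xi)\ \text{ for all }x\in X,\qquad E_P\,\ell<\infty,\qquad E_PC(\xi,x_0)<\infty. \tag{3}$$

In an inventory problem, for instance, where $x$ is the stock purchased, $b$ the demand, and $y$ the emergency action, the costs are nonnegative and one may take $\ell=0$. We do not require that (1) be solvable for every $x\in X$.

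Dantzig and Madansky [8] considered the case in which only $b$ is random and $X$ incorporates all the constraints needed for (1) to be solvable. They showed that $\bar x$ is optimal if there are prices $\bar\pi(b)$, optimal for the dual of the second stage at $\bar x$, such that

$$[c'-E\bar\pi'(b)A](x-\bar x)\geqq 0\qquad\text{for all }x\in X. \tag{4}$$

They proved the converse for finite distributions; for general ones see [17] and [14]. Condition (4) calls for an exact expectation, and their paper ends by asking what happens when the expected prices are obtained from a sample.

Much is now known about the expected *cost* of a sampled solution [14]. The prices are more delicate, since they jump as $x$ varies. Tian and Royset [15] showed that sampled subgradients of convex functions need not converge uniformly, even when $d=2$. Ruan [12] obtains uniform rates under a restriction on the combinatorial complexity of the costs, a quantity which for (1) can grow with the size of the second stage. The closest work is that of Areces, Duchi and Sommers [1], [2]. In [2] they add a random linear term to the sampled objective and, for uniformly bounded subgradients, bound the Euclidean length of the error in the optimality condition. A separate line of work concerns only the feasibility of the sampled solution. It gives sample sizes of order $[d+\log(1/\delta)]/\epsilon$ when the cost is not random [4], [5], and sample sizes depending on the second stage for (1) [7].

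We shall show that the sampled solution can be made *exactly* optimal for a distribution close to $P$, and shall find the order of the number of observations this requires. Closeness is measured by the Hellinger affinity

$$\rho(P,Q)=\int\sqrt{dP\,dQ}=1-\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 . \tag{5}$$

The variation distance $\Delta(P,Q)=\sup_T|P(T)-Q(T)|$ is at most $\sqrt{2(1-\rho)}$. Let $0<\epsilon\leqq 1/3$ and $0<\delta<1$, and take

$$N\geqq\frac{12d+\log(1/\delta)}{\epsilon} \tag{6}$$

observations. Assign them a probability vector drawn uniformly from the simplex, and take the shortest solution $x$ of the resulting finite program. With probability at least $1-\delta$, this solution is optimal under a distribution $Q$ with $\rho(P,Q)\geqq 1-\epsilon$ (theorem 2).

Nothing beyond (3) is assumed. In particular, the prices may be unbounded and the size of the second stage does not enter. In the setting of [8], condition (4) then holds exactly under $Q$, and under $P$ with an error which we bound in every direction (theorem 3). For small $\epsilon$ and $\delta$, no procedure can improve on (6) by more than a constant factor (theorem 5). With equal probabilities in place of random ones, no sample size depending only on $d$, $\epsilon$ and $\delta$ suffices when $d\geqq2$ (theorem 4).

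## 2. Optimality conditions

We shall use the following expression for the affinity. For $\alpha,\beta\geqq 0$,

$$2\sqrt{\alpha\beta}\,\rho(P,Q)=\inf_{\lambda\in\Lambda}\big[\alpha E_Q\lambda+\beta E_P\lambda^{-1}\big], \tag{7}$$

where $\Lambda$ is the countable family of positive rational-valued step functions of $\xi$ built on finitely many rational boxes. The bracket is never less than the left member, by the inequality of the arithmetic and geometric means. Equality is approached by truncating $(\beta\,dP/\alpha\,dQ)^{1/2}$ above and below and approximating the result by step functions. It follows from (7) that $\rho$ is a measurable and concave function of $Q$.

We also need two facts about log-concave functions. Their marginals are log-concave [11]. A density on the line which is the product of $e^{-t^2/2}$ and a log-concave function has variance at most one [3].

**LEMMA 1.** *Let $G$ be a $d\times n$ matrix and let $k_1,\cdots,k_n$ be nonnegative integers with sum $d$. Let $w\geqq0$ be a random vector with density proportional to*

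$$w_1^{k_1}\cdots w_n^{k_n}\,e^{-V(w)},\qquad V(w)=\sum_i w_i+\tfrac12|Gw|^2. \tag{8}$$

*If $\bar w_i$ is the mean of $w_i$ and $\phi_i$ the value of its density at zero, then*

$$\sum_{i=1}^n\sqrt{\bar w_i\phi_i}\geqq n-2d. \tag{9}$$

PROOF. The density of $w_i$ is $t^{k_i}u_i(t)$, where $u_i$ is positive, smooth and log-concave on $[0,\infty)$ and decreases exponentially at infinity. The function $g_i=-(d/dt)\log u_i$ is therefore nondecreasing. Differentiation under the integral sign shows that $g_i(t)$ is the conditional mean of $\partial V/\partial w_i$ given $w_i=t$. Integrating by parts, we find that $Ew_ig_i(w_i)=k_i+1$, and that $Eg_i(w_i)=\phi_i$ when $k_i=0$.

Put $t_i=\bar w_iEg_i(w_i)$. Then $k_i+1-t_i$ is the covariance of $w_i$ and $g_i(w_i)$, and is nonnegative because $g_i$ is monotone. Moreover,

$$\sum_{i=1}^n(k_i+1-t_i)=\sum_{i=1}^n\operatorname{cov}\big[w_i,(G'Gw)_i\big]=\sum_{j=1}^d\operatorname{var}(Gw)_j\leqq d. \tag{10}$$

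The last step holds because $(Gw)_j$ either vanishes identically or has a density of the form $e^{-t^2/2}$ times a log-concave function.

At least $n-d$ indices have $k_i=0$. For these $t_i=\bar w_i\phi_i$ lies between 0 and 1, and by (10) the numbers $1-t_i$ add up to at most $d$. Since $\sqrt{t_i}\geqq t_i$ for these indices, (9) follows.

Consider now finitely many closed convex functions $F_1,\cdots,F_n$ on $d$-space, where $n\geqq2$. They may take the value $+\infty$, but are to be bounded below and finite at a common point. For $w\geqq 0$, $w\neq0$, form $\sum w_iF_i$, omitting the terms with $w_i=0$. Suppose that each such sum attains its minimum, as it does when the $F_i$ are polyhedral, and let $x(w)$ be its shortest minimizer.

The omission of any one term may move $x(w)$. The next theorem says that when $w$ is random, the *distribution* of $x(w)$ is on the average hardly affected.

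**THEOREM 1.** *Let $w_1,\cdots,w_n$ be independent exponential variables with mean one, and let $w^{(i)}$ be $w$ with its $i$th coordinate replaced by zero. For all positive numbers $\lambda_1,\cdots,\lambda_n$ and every Borel set $S$,*

$$\sum_{i=1}^n\Big(\lambda_iE\big[w_i;\,x(w)\in S\big]+\lambda_i^{-1}\Pr\{x(w^{(i)})\in S\}\Big)\geqq2(n-2d)\Pr\{x(w)\in S\}. \tag{11}$$

PROOF. Suppose first that the $F_i$ are smooth and strongly convex, with Hessians $H_i(x)$. Let $z$ be an independent standard normal vector and let $\sigma>0$. For the moment, replace $x(w)$ by the minimizer of $\sum w_iF_i(x)-\sigma z'x$. This is the solution of $G(x)w=z$, where $G(x)$ has columns $\nabla F_i(x)/\sigma$. For fixed $w\ne0$ the correspondence between $x$ and $z$ is a diffeomorphism of $d$-space. Hence the density of $x$ given $w$ is

$$(2\pi\sigma^2)^{-d/2}\exp\big[-\tfrac12|G(x)w|^2\big]\det\sum_iw_iH_i(x). \tag{12}$$

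Writing each $H_i(x)$ as a sum of matrices $vv'$ and applying the Cauchy–Binet formula, we see that the determinant is a homogeneous polynomial in $w$ of degree $d$ with nonnegative coefficients.

Fix $x$ and multiply (12) by $\exp(-\sum w_i)$. As a function of $w$, the product is a combination, with coefficients $\beta_k\geqq0$, of the probability densities (8) for the various exponent vectors $k$. The three kinds of measures appearing in (11) therefore have at $x$ the densities

$$\sum_k\beta_k\bar w_i(k),\qquad\sum_k\beta_k\phi_i(k),\qquad\sum_k\beta_k, \tag{13}$$

the second being obtained by putting $w_i=0$ and integrating over the other coordinates. Since $\lambda_i\bar w_i+\lambda_i^{-1}\phi_i\geqq2\sqrt{\bar w_i\phi_i}$, lemma 1 gives (11) in this case.

Now (11) is a linear inequality between finite measures, and so may be tested on bounded nonnegative continuous functions. By dominated convergence it is preserved whenever the minimizers converge for every $w$ and $z$. Letting $\sigma\to0$ proves the theorem for smooth strongly convex functions.

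In the general case put $F_i^K(x)=\inf_u[F_i(u)+K|x-u|]$. These functions are convex, have Lipschitz constant $K$, are at least $\inf F_i$, and increase to $F_i$ as $K\to\infty$. Smooth them by convolution so as to change them by at most $1/K$, and add $\eta|x|^2$ to each, where $\eta>0$. The theorem applies to the resulting functions.

For fixed $w$ and $\eta$, the corresponding minimizers stay bounded as $K\to\infty$. Any limit point $x$ satisfies, for every $K_0$,

$$\sum_iw_i\big[F_i^{K_0}(x)+\eta|x|^2\big]\leqq\min_u\sum_iw_i\big[F_i(u)+\eta|u|^2\big]. \tag{14}$$

Letting $K_0\to\infty$ identifies $x$ as the unique minimizer $x_\eta$ of the right member. Finally, comparison with $x(w)$ shows that $|x_\eta|\leqq|x(w)|$ and that $\sum w_iF_i(x_\eta)$ tends to the minimum as $\eta\to0$. Hence $x_\eta\to x(w)$, and (11) holds in general.

We return to the two-stage program. Let $\xi_1,\xi_2,\cdots$ be independent observations from $P$, let the $w_i$ be exponential variables as above, independent of the observations, and put

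$$\hat P_n=\frac{\sum_{i=1}^n w_i\delta_{\xi_i}}{\sum_{i=1}^n w_i}, \tag{15}$$

where $\delta_\xi$ is the unit mass at $\xi$. The probabilities in (15) are uniformly distributed on the simplex. Let $\hat x_n$ be the shortest vector optimal under $\hat P_n$. It exists with probability one by (3), and is a semialgebraic, hence measurable, function of the observations and weights.

For $n\leqq N$, let $p_n$ be the density of $\hat x_n$ with respect to $\nu$, the sum of the distributions of $\hat x_1,\cdots,\hat x_N$. Let $Q_n^x$ be the conditional expectation of $\hat P_n$ given $\hat x_n=x$. As $\hat P_n$ has expectation $P$,

$$\int Q_n^x\,p_n(x)\,d\nu(x)=P. \tag{16}$$

**LEMMA 2.** *Let $2d<n\leqq N$. For $\nu$-almost every $x$ with $p_n(x)>0$, the vector $x$ is optimal under $Q_n^x$, and*

$$\rho(P,Q_n^x)^2\,p_{n-1}(x)\geqq\Big(1-\frac{2d}{n}\Big)^2p_n(x). \tag{17}$$

PROOF. For almost every such $x$, the conditional distribution of the observations and weights given $\hat x_n=x$ is carried by samples for which $x$ is optimal. For each of these samples $E_{\hat P_n}C(\xi,x)\leqq E_{\hat P_n}C(\xi,u)$ for all $u\in X$. By (3) and (16), $\ell$ and $C(\xi,x_0)$ are integrable under $Q_n^x$ for almost every such $x$. We may therefore average the inequality, and this proves the first assertion.

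For the second, fix $\lambda\in\Lambda$. Given the observations, apply theorem 1 with $\lambda_i=\lambda(\xi_i)$ and with $F_i$ equal to $C(\xi_i,\cdot)$ on $X$ and to $+\infty$ elsewhere. Then average over the observations and divide by $n$.

The sum $\sum w_i$ has mean $n$ and is independent of the probabilities in (15), so in the first term of (11) we may replace $w_i/n$ by $w_i/\sum w_j$. In the second term, $x(w^{(i)})$ is distributed as $\hat x_{n-1}$ and is independent of $\xi_i$. Since $S$ is arbitrary,

$$p_n(x)E_{Q_n^x}\lambda+p_{n-1}(x)E_P\lambda^{-1}\geqq2\Big(1-\frac{2d}{n}\Big)p_n(x) \tag{18}$$

almost everywhere. As $\Lambda$ is countable, we may take the infimum over $\lambda$, and (7) gives (17).

Thus a point $x$ at which the affinity is low becomes markedly less likely when one observation is added. Our main result follows by applying this remark to several consecutive sample sizes.

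**THEOREM 2.** *Assume* (3). *Let $0<\epsilon\leqq1/3$ and $0<\delta<1$, and let $N$ satisfy* (6). *Then there is a distribution $Q$, depending on the sample only through $\hat x_N$, such that*

(i) *with probability one, $\hat x_N$ is optimal under $Q$;*

(ii) *with probability at least $1-\delta$, $\rho(P,Q)\geqq1-\epsilon$;*

(iii) *for every Borel set $T$, the expected value of $Q(T)$ is at most $\frac32P(T)$.*

PROOF. Let $r$ be the least integer not less than $\epsilon^{-1}\log(1/\delta)$, and put $\theta=1-\epsilon$, $\gamma=\epsilon/6$. By (6) we have $2d/n\leqq\gamma$ for $N-r<n\leqq N$.

For these $n$ write $\rho_n=\rho(P,Q_n^x)$. Applying the inequality of the means to the three numbers $\rho_np_n$, $\rho_np_n$, $p_{n-1}$, and using (17), we obtain $2\rho_np_n+p_{n-1}\geqq3(1-\gamma)p_n$. That is,

$$2(1-\rho_n)p_n\leqq p_{n-1}-p_n+3\gamma p_n. \tag{19}$$

At points where $p_N(x)>0$ define

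$$s(x)=\sum_{j=0}^{r-1}\theta^jp_{N-j}(x),\qquad Q^x=\frac1{s(x)}\sum_{j=0}^{r-1}\theta^jp_{N-j}(x)\,Q_{N-j}^x, \tag{20}$$

and let $Q$ be $Q^x$ evaluated at $x=\hat x_N$. A vector optimal under each of several distributions is optimal under their mixture, so (i) follows from lemma 2.

Multiply (19) for $n=N-j$ by $\theta^j$ and add. By the concavity of $\rho$,

$$2s\,[1-\rho(P,Q^x)]\leqq\Big(\frac1\theta-1+3\gamma\Big)s+\frac{\theta^rp_{N-r}-p_N}{\theta}. \tag{21}$$

The coefficient of $s$ on the right is at most $2\epsilon$. Hence $\rho(P,Q^x)\geqq1-\epsilon$ wherever $p_N\geqq\theta^rp_{N-r}$. The integral of $p_N$ over the remaining points is at most $\theta^r\leqq\delta$. This proves (ii).

Since $\rho_n\leqq1$, repeated use of (17) gives $p_{N-j}\geqq(1-\gamma)^{2j}p_N\geqq(1-2\gamma j)p_N$ for $j<r$. Put $\Theta=\sum_{j<r}\theta^j$. Then $\sum_{j<r}j\theta^j\leqq\Theta\sum_{l\geqq1}\theta^l\leqq\Theta/\epsilon$, so that

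$$s\geqq(1-2\gamma/\epsilon)\,\Theta p_N=\tfrac23\Theta p_N. \tag{22}$$

By (16), $\int Q^xs\,d\nu=\Theta P$, and (iii) follows.

Assertion (iii) prevents the theorem from being empty when prices are unbounded. Without it, a feasible $x$ could be made optimal by giving a minute probability to an invented $\xi$ which forbids every other choice.

By (iii), any prescribed property which $\xi$ has with probability one under $P$ holds almost surely under $Q$ as well. If only $b$ is random under $P$, the same is true under $Q$. If $P$ is finite, then $Q$ merely alters the probabilities of its points, and the finite optimality conditions of [8] hold at $\hat x_N$ with the altered probabilities, however many points there are.

Note also that (1) is solvable at $\hat x_N$ with $Q$-probability one. On the event in (ii), Schwarz's inequality shows that it is solvable with $P$-probability at least $(1-\epsilon)^2$.

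We next express the result in terms of the expected prices. Suppose that only $b$ is random. Let $\Pi$ be the convex hull of the extreme points of $B'\pi\leqq f$ (of one point from each minimal face, if there are no extreme points). Let $R(v)$ be the difference between the largest and smallest values of $\pi'Av$ on $\Pi$.

**THEOREM 3.** *In addition to the hypotheses of theorem 2, let $A$, $B$, $f$ be fixed, and suppose that for almost every $b$ the system* (1) *is solvable for all $x\in X$. Then with probability at least $1-\delta$ there are prices $\bar\pi(b)\in\Pi$, optimal for the dual of the second stage at $\hat x_N$, and a vector $e$, such that*

$$[c'-e'-E_P\bar\pi'(b)A](x-\hat x_N)\geqq0\qquad\text{for all }x\in X \tag{23}$$

*and, for every vector $v$,*

$$|e'v|\leqq\min\Big\{\sqrt{2\epsilon}\,R(v),\ \ \sqrt{8\epsilon\operatorname{var}_P[\bar\pi'(b)Av]}+2\epsilon R(v)\Big\}. \tag{24}$$

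PROOF. Let $h(u)$ be the maximum of $\pi'u$ over $\Pi$. By duality, $C=c'x+h(b-Ax)$ on $X$ for $P$-almost every $b$, and by (iii) almost surely for $Q$-almost every $b$. Hence $\hat x_N$ minimizes over $X$ the function $c'x+E_Q[h(b-Ax)-h(b-A\hat x_N)]$, which is convex and finite everywhere.

The subgradients of an everywhere finite expectation of convex functions are the expectations of measurable selections of their subgradients [14, chapter 7]. Consequently there is a measurable $\bar\pi(b)$, maximizing $\pi'(b-A\hat x_N)$ over $\Pi$, for which (4) holds under $Q$. After a change on a $Q$-null set it is a maximizer for every $b$. Thus (23) holds with $e=A'(E_Q\bar\pi-E_P\bar\pi)$.

Let $g(b)=[\bar\pi(b)-E_P\bar\pi]'Av$. Its values lie in an interval of length $R(v)$ containing zero, so $|e'v|\leqq\Delta(P,Q)R(v)$. On the event in (ii), this gives the first bound in (24). The second follows from (5), Schwarz's inequality, and the identity

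$$e'v=\int g\,\big(\sqrt{dQ}-\sqrt{dP}\big)^2+2\int g\sqrt{dP}\,\big(\sqrt{dQ}-\sqrt{dP}\big). \tag{25}$$

By the theorem of [8], (23) means that $\hat x_N$ is exactly optimal under $P$ itself when $c$ is replaced by $c-e$. By (24), in every norm at once the length of $e$ is at most $\sqrt{2\epsilon}$ times the diameter of $A'\Pi$.

## 3. Computational procedures

To compute $\hat x_N$ one draws the observations and the weights, puts $q_i=w_i/\sum w_j$, and solves

$$\begin{aligned} A_ix+B_iy_i&=b_i,\qquad y_i\geqq0,\qquad i=1,\cdots,N,\\ x&\in X,\\ c'x+q_1f_1'y_1+\cdots+q_Nf_N'y_N&=\min. \end{aligned} \tag{26}$$

This has the form to which the decomposition principle is applied in [8]. There is no constant to be tuned, since the smoothing and the normal vector of theorem 1 occur only in its proof.

If one prefers to remain within linear programming, ties may be broken lexicographically instead of by length. For each $w$ and all small $\eta>0$, the lexicographically least solution is the only minimizer after $\sum_j\eta^jx_j$ is added to each $F_i$, and (11) survives the limit $\eta\to0$. The rest of the argument is unchanged.

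The usual practice is to take $q_i=1/N$. The following example, which is in the spirit of [15], shows that theorem 2 then fails completely.

**THEOREM 4.** *For every $N$ and every $0<\eta<1$ there is a program with $d=2$, with only $b$ random, and with* (1) *always solvable, which has the following property. Whatever the sample, if a solution of* (26) *with $q_i=1/N$ is optimal under a distribution $Q$ of $b$, then $\Delta(P,Q)\geqq1-2\eta$.*

PROOF. Choose an integer $M\geqq2N/\eta$ and put $a_j=(N+1)^{-j}$ for $j=1,\cdots,M$. Let $T$ be the set of averages of $N$ of these numbers, repetitions being allowed. By the uniqueness of expansions in base $N+1$, each $t\in T$ determines the set $J(t)$ of indices used. Put $g_{tj}=\eta$ if $j\in J(t)$ and $g_{tj}=-1$ otherwise.

Let $X$ be the unit square and $c=0$. In the second stage minimize $y_0$ subject to $y\geqq 0$ and

$$y_0-y_{tj}-(t-a_j)x_1-g_{tj}x_2=b_{tj},\qquad t\in T,\quad j=1,\cdots,M. \tag{27}$$

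There are $M$ equally likely values of $b$. The $j$th has $b_{tj}=3-t^2/2$ and $b_{tl}=-2$ for $l\neq j$. Its cost on $X$ is

$$3+\max_{t\in T}\big[(t-a_j)x_1-t^2/2+g_{tj}x_2\big]. \tag{28}$$

Let $\hat t$ be the sample average of the $a_j$. Choosing $t=\hat t$ in (28) shows that the average cost in the sample is at least $3-\hat t^2/2+\eta x_2$, and equality holds at $x=(\hat t,0)$. Every solution therefore has $x_2=0$.

At such a point the maximum in (28) is attained by at most two values of $t$, namely those nearest $x_1$. Hence for all but $2N$ of the $M$ values of $b$, the right derivative of the cost with respect to $x_2$ is $-1$. For any $b$ whatever it is at most $\eta$. If the point is optimal under $Q$, then $Q$ can give these values of $b$ probability at most $\eta$, whereas $P$ gives them at least $1-\eta$.

We now show that no other use of the observations does essentially better than (26).

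**THEOREM 5.** *For each $d$ there is a program with only $b$ random and with* (1) *always solvable for which the following holds. Let $0<\tau\leqq1/64$ and $0<\delta\leqq1/4$. Suppose that a procedure, possibly randomized, uses $N$ observations and, for every finite $P$, returns with probability at least $1-\delta$ a vector optimal under some distribution $Q$ of $b$ with $\Delta(P,Q)\leqq\tau$. Then*

$$N\geqq2^{-16}\tau^{-2}\max\Big\{d,\ \log\frac1{4\delta}\Big\}. \tag{29}$$

PROOF. Let $X$ be the orthant. Let the constraints be $x_j+y_0-y_j=b_j$ for $j=1,\cdots,d$, with cost $(2d)^{-1}\sum x_j+y_0$, so that

$$C(b,x)=\frac1{2d}\sum_jx_j+\max(0,\ b_1-x_1,\ \cdots,\ b_d-x_d). \tag{30}$$

Put $\kappa=16\tau$. For each vector $s$ of signs, let $P_s$ give probability $(\frac12+\kappa s_j)/d$ to the $j$th unit vector and the remaining probability to $b=0$. From the returned vector $x$, guess that $s_j=1$ if $x_j\geqq\frac12$ and that $s_j=-1$ otherwise.

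Suppose that $x$ is optimal under $Q$ and that $\Delta(P_s,Q)\leqq\tau$. Let $k$ positive signs be guessed wrongly, and raise the corresponding coordinates of $x$ by $\frac12$. The change in (30) lies, for all $b$, in a fixed interval of length $\frac12$. Its mean is $-k\kappa/(2d)$ under $P_s$ and is nonnegative under $Q$. Therefore $k\leqq\tau d/\kappa=d/16$. Lowering by $\frac12$ the coordinates at which a negative sign is guessed wrongly gives the same bound for their number. So with probability at least $1-\delta$ there are at most $d/8$ wrong guesses.

The rest is a standard testing argument [16, chapter 2]. Each unit vector has probability at least $1/(4d)$, and the origin at least $1/4$. If $s$ and $s^*$ differ in $k$ places, bounding the Kullback–Leibler divergence by chi-square shows that the divergence $D$ between the two distributions of the sample satisfies

$$D\leqq N\Big[4dk\Big(\frac{2\kappa}d\Big)^2+4\Big(\frac{2\kappa k}d\Big)^2\Big]\leqq\frac{32N\kappa^2k}{d}. \tag{31}$$

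The two error probabilities of any test between them add up to at least $1-\sqrt{D/2}$, and also to at least $\frac12e^{-D}$.

Take $k=1$. If $N\leqq d/(256\kappa^2)$, then for uniformly chosen $s$ each guess is wrong with probability at least $3/8$. But the expected number of wrong guesses is at most $\frac34\cdot\frac d8+\frac d4<\frac{3d}8$. Hence $N>d/(256\kappa^2)$.

Next take $s$ all positive and $s^*$ all negative. The majority of the guesses distinguishes them with errors at most $\delta$, so $32N\kappa^2\geqq\log[1/(4\delta)]$. These two bounds give (29).

Since $\rho\geqq1-\epsilon$ implies $\Delta\leqq\sqrt{2\epsilon}$, theorems 2 and 5 determine the necessary number of observations to within a constant factor when $\epsilon\leqq2^{-13}$, $\tau\leqq1/64$ and $\delta\leqq1/4$. It is of order $[d+\log(1/\delta)]/\epsilon$ for affinity $1-\epsilon$, and of order $[d+\log(1/\delta)]/\tau^2$ for variation distance $\tau$.

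## 4. Discussion

When $A$ is fixed, the second stage depends on $x$ only through $u=Ax$. One may then take $u$ as the variable, with first-stage cost $\min\{c'x:x\in X,\ Ax=u\}$. If ties are broken first by the length of $u$, the number $d$ in (6) can be replaced by the rank of $A$. Linearity was used in theorem 2 only to secure the existence and measurability of the solutions, so that theorem holds for closed convex costs with these properties. We have not treated the more general monotone operators considered in [2].

Several of the devices used above are borrowed. The probabilities (15) are those of Rubin's Bayesian bootstrap [13], and Newton and Raftery [9] used them to weight an objective function. The density (12) is the one used to study random linear perturbations in [6], and such perturbations were brought to the present question in [2]. The omission of one observation at a time follows [4], with theorem 1 taking the place of the fact that at most $d$ constraints of a convex program are individually indispensable. Judging a solution by the change of distribution needed to make it exact is familiar from empirical likelihood [10], where it is the empirical distribution that is changed.

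The distribution $Q$ depends on $P$ and is not produced by the computation, and we do not assert that it has a density with respect to $P$. Nor do we claim that the constant 12 is best, or that (24) is best possible when only the Euclidean length of $e$ is of interest. It would be useful to know the best constant in (6), and whether a corresponding theorem holds for programs with more than two stages.

## REFERENCES

[1] F. Areces, J. Duchi, and M. Sommers, "Finding a stationary point of a stochastic convex problem," arXiv:2607.06883, 2026.

[2] ———, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798, 2026.

[3] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, Vol. 22 (1976), pp. 366–389.

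[4] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Program.*, Vol. 102 (2005), pp. 25–46.

[5] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, Vol. 19 (2008), pp. 1211–1230.

[6] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, Vol. 12 (2011), pp. 1069–1109.

[7] R. Chen and J. Luedtke, "On sample average approximation for two-stage stochastic programs without relatively complete recourse," *Math. Program.*, Vol. 196 (2022), pp. 719–754.

[8] G. B. Dantzig and A. Madansky, "On the solution of two-stage linear programs under uncertainty," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 1961, pp. 165–176.

[9] M. A. Newton and A. E. Raftery, "Approximate Bayesian inference with the weighted likelihood bootstrap," *J. Roy. Statist. Soc., Ser. B*, Vol. 56 (1994), pp. 3–48.

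[10] A. B. Owen, *Empirical Likelihood*, Chapman and Hall/CRC, 2001.

[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, Vol. 34 (1973), pp. 335–343.

[12] F. Ruan, "On the uniform convergence of subdifferentials in stochastic optimization and learning," arXiv:2405.10289, 2024.

[13] D. B. Rubin, "The Bayesian bootstrap," *Ann. Statist.*, Vol. 9 (1981), pp. 130–134.

[14] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[15] L. Tian and J. O. Royset, "Failure of uniform laws of large numbers for subdifferentials and beyond," arXiv:2511.16568, 2025.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] R. J.-B. Wets, "Programming under uncertainty: the equivalent convex program," *SIAM J. Appl. Math.*, Vol. 14 (1966), pp. 89–105.
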